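# Optimal reconstruction of diluted spin glasses from a pure state at any temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error with which an Ising model on a sparse Erdős–Rényi graph with independent couplings can be reconstructed from $M=\alpha\ln N$ samples. Apart from a vanishing fraction of bonds and an arbitrarily narrow window around the threshold, a bond can be recovered if and only if the mutual information between its two spins exceeds $1/\alpha$. A polynomial-time estimator built on a two-spin objective function comes arbitrarily close to the optimum, for the error in the graph and for every $\ell_p$ error. The result holds at every positive temperature, including the spin-glass phase, when the samples come from one pure state, selected by clamping a vanishing fraction of the spins. For samples from the full Boltzmann distribution, we prove it for the zero-field spin glass with symmetric couplings down to its critical temperature, and for the ferromagnet in a positive field. For other Boltzmann distributions it is conditional on an explicit clustering property.

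---

Interaction networks inferred from neural, genetic or sequence data are usually sparse, and the samples are few compared with the number of possible interactions [1]. One would like to know which interactions such data determine, and which method finds them.

The standard model of a sparse disordered system is the diluted spin glass [2]. Each pair of $N$ sites is a *bond* independently with probability $d/N$. The bonds carry independent couplings $J^\star_{ij}$ with a law $\nu$ that has all moments finite and no atom at zero. The other couplings vanish. The Boltzmann distribution is

$$P_B(s)\propto\exp\Big\{\sum_{i<j}J^\star_{ij}s_is_j+\sum_i\theta_is_i\Big\},\qquad s_i=\pm1 . \tag{1}$$

The fields $\theta_i$ are i.i.d., possibly zero, and the temperature is absorbed into the couplings and fields. The task is to estimate $J^\star$ from samples $s^1,\dots,s^M$.

A widely used strategy minimises $\sum_\mu\rho(k_i^\mu)$, with $k_i^\mu=s_i^\mu\sum_jJ_{ij}s_j^\mu$, plus a regularizer. Pseudolikelihood [3] takes $\rho(k)=\ln(1+e^{-2k})$, and interaction screening [4] takes $\rho(k)=e^{-k}$. Berg [5] asked which objective function is best. For fully connected models, his replica calculation and that of Bachschmid-Romano and Opper [6] give a quadratic. Berg left open the diluted case, where he suggested that an optimal method could make use of the distribution of effective fields. He also asked about $\ell_0$ and $\ell_p$ errors.

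For bounded degrees and couplings bounded away from zero and infinity, of order $\ln N$ samples are necessary [7] and suffice for polynomial-time recovery of the graph [4, 8]. Random graphs with correlation decay are treated in [9]. These upper and lower bounds differ by factors depending on the degree and the coupling strength. Replica calculations describe particular estimators in the paramagnetic phase [10]. To our knowledge, the optimal error on the scale $M\propto\ln N$ has not been determined for (1) in any phase. Here we find it, optimising over all estimators. Throughout, $M=\lfloor\alpha\ln N\rfloor$, and $N\to\infty$ with $\alpha$, $d$, $\nu$ and the law of the fields fixed.

**Samples and states.** We consider two ways of producing the data.

- *Equilibrium sampling.* The samples are drawn independently from $\pi=P_B$.
- *Pure-state sampling.* Draw a reference configuration $\sigma$ from $P_B$ and an integer $n_0$ uniformly from $\{0,\dots,\lfloor N/\ln N\rfloor-1\}$. Let $U$ consist of $n_0$ independent uniform sites. The samples are drawn independently from $\pi=P_B(\,\cdot\,|s_U=\sigma_U)$.

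The second construction is the pinning decomposition [11]. Its components average to $P_B$, and connected correlations between random sites vanish in a typical component. It models a system that stays in one thermodynamic state while it is observed.

Entropies $H$, mutual informations $I$ and brackets $\langle\cdot\rangle$ refer to $\pi$. The symbol $\mathbb E$ averages over all remaining randomness.

To allow for several coexisting states, we label each sample by its values on a few sites. Let $v_1,v_2,\dots$ be independent uniform sites, $W_n=\{v_1,\dots,v_n\}$, and $V=W_\ell$, where $1\le2^\ell\le\sqrt{\ln N}$. We say that $\pi$ *clusters* if, for some $K=N^{1-o(1)}\le N$ and a further uniform site $a$,

$$\mathbb E\,I(s_a;s_{W_K}\,|\,s_V)\to0 . \tag{C}$$

A single state corresponds to $\ell=0$, so that $V$ is empty.

**The optimal objective function.** Sort the samples into classes according to $s_V$. For every pair $ij$, and separately in every class, maximise the two-spin log-likelihood

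$$\sum_\mu\big[Js_i^\mu s_j^\mu+hs_i^\mu+h's_j^\mu-\ln z(J,h,h')\big], \tag{2}$$

where $z$ is the two-spin partition function. The total gain over the best fit with $J=0$ is $M\hat I_{ij}$. Here $\hat I_{ij}$ is the empirical version of

$$I_{ij}=I(s_i;s_j\,|\,s_V).$$

The estimator $\hat J^B$ has a large parameter $B$ and consists of three steps.

1. Keep the pairs with $M\hat I_{ij}>(1+1/B)\ln N$. This amounts to an $\ell_0$ regularizer.
2. Discard $ij$ if some third site $k$ has $\min(\hat I_{ik},\hat I_{kj})>\hat I_{ij}$.
3. Discard all pairs at sites where more than $B$ pairs remain.

Discarded pairs receive coupling zero. For the others, let $n^\gamma_{\pm\pm}$ count the values of $(s_i,s_j)$ among the $n^\gamma$ samples of class $\gamma$, and set

$$\hat J_{ij}^B=\frac14\ln\frac{\sum_\gamma n^\gamma_{++}n^\gamma_{--}/n^\gamma}{\sum_\gamma n^\gamma_{+-}n^\gamma_{-+}/n^\gamma}, \tag{3}$$

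clipped to $[-B,B]$ and taken to be zero if undefined. For $\ell=0$ this is the clipped maximiser of (2). The computation takes $O(N^3)$ operations.

These ingredients are classical. Mutual information scores go back to Chow and Liu [12], the triangle rule is that of ARACNE [13], and (3) is the Mantel–Haenszel estimator [14]. Nguyen and Berg studied Bethe reconstruction and proposed sorting low-temperature samples into states [15]. Our contribution is to prove that this combination is optimal.

**The learning curve.** For $p>0$, define

$$\epsilon_p(\hat J)=\frac1N\,\mathbb E\sum_{i<j}|\hat J_{ij}-J^\star_{ij}|^p .$$

Let $N\epsilon_0(\hat J)$ be the expected number of pairs for which exactly one of $\hat J_{ij}$ and $J^\star_{ij}$ vanishes. Put

$$\mathcal E_p(x)=\frac1N\,\mathbb E\sum_{\text{bonds }ij}|J^\star_{ij}|^p\,\mathbf 1\{xI_{ij}<1\}. \tag{4}$$

**Theorem 1.** *Assume* (C). *Fix $p\ge0$ and $0<\delta<\alpha$.*

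*(i) Every estimator satisfies $\epsilon_p\ge\mathcal E_p(\alpha+\delta)-o(1)$. This remains true if it knows $d$, $\nu$, the fields and the clamped spins.*

*(ii) For every sufficiently large $B$, $\epsilon_p(\hat J^B)\le\mathcal E_p(\alpha-\delta)+\delta+o(1)$.*

**Theorem 2.** *Condition* (C) *holds with $\ell=0$ in each of the following cases.*

*(a) Pure-state sampling, for every $d$, $\nu$ and law of the fields.*

*(b) Equilibrium sampling with zero fields, symmetric $\nu$, and $d\int\tanh^2J\,d\nu\le1$.*

*(c) Equilibrium sampling with all bond couplings equal to $\beta>0$ and all fields equal to $\theta>0$.*

The threshold has a simple interpretation. Locating the second end of a bond costs $\ln N$ nats, and each sample supplies $I_{ij}$. A similar criterion is known for hidden graphs observed through independent weights on the pairs [16]. In our problem, however, all pair statistics come from the same $NM$ spins, and the likelihood contains the partition function of a spin glass. The lower bound avoids that partition function by conditioning on the end points of the bonds in question. The upper bound shows that, at a typical site, the correlation with *every* other site passes through a single neighbour.

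**Effective fields.** Let $\mathcal I(J,h,h')$ be the mutual information of the two-spin distribution in (2). For $\ell=0$, and under (C), all but $o(N)$ bonds satisfy

$$I_{ij}=\mathcal I(J^\star_{ij},h_{i\to j},h_{j\to i})+o(1). \tag{5}$$

Here $\tanh h_{i\to j}$ is the magnetisation of $i$ when the bond $ij$ is deleted. The optimal error is therefore determined by the joint distribution of couplings and effective fields.

In case (b) the effective fields vanish. If $\nu$ has no atom at the threshold, then

$$\lim_{N\to\infty}\inf_{\hat J}\epsilon_p=\frac d2\int|J|^p\,\mathbf 1\{\alpha(J\tanh J-\ln\cosh J)<1\}\,d\nu(J). \tag{6}$$

For couplings $\pm\beta$ with $d\tanh^2\beta\le1$, there is thus an all-or-nothing transition at

$$\alpha_c=\frac1{\beta\tanh\beta-\ln\cosh\beta}, \tag{7}$$

independently of the degree. Below $\alpha_c$, no estimator asymptotically beats $\hat J=0$. Above it, the optimal error tends to zero.

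In case (c), at every temperature,

$$\lim_{N\to\infty}\inf_{\hat J}\epsilon_p=\frac d2\,\beta^p\,\Pr\{\alpha\,\mathcal I(\beta,h,h')<1\} \tag{8}$$

at each continuity point in $\alpha$. The fields $h,h'$ are independent copies of the non-negative solution in law of

$$h=\theta+\sum_{u=1}^{\mathrm{Poisson}(d)}\operatorname{artanh}(\tanh\beta\tanh h_u).$$

**Comparison with other objective functions.** In case (b), one may fix $h=h'=0$ in (2) without losing optimality. Step 1 then minimises, row by row,

$$-\sum_\mu k_i^\mu+\sum_j\big[M\ln\cosh J_{ij}+(1+1/B)\ln N\;\mathbf 1\{J_{ij}\ne0\}\big]. \tag{9}$$

This belongs to Berg's family, with the *linear* function $\rho(k)=-k$ and a separable regularizer. The usual objective functions with an $\ell_0$ regularizer do not reach vanishing error in the graph at any finite $\alpha$.

**Proposition 3.** *Consider equilibrium sampling in zero field. Let $\rho$ be bounded below, with $\rho'(0)<0$. Select the support of each row by minimising $\sum_\mu\rho(k_i^\mu)+\lambda M\|J_i\|_0$. For every $\alpha$ and every deterministic sequence $\lambda=\lambda_N\ge0$, the expected fraction of rows with the wrong support stays bounded away from zero.*

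**Conclusion.** Under the clustering condition, the inverse Ising problem on a sparse random graph separates into one threshold per bond, and a polynomial-time method reaches all of these thresholds. Within a pure state this holds at every positive temperature.

We have not proved (C) for equilibrium sampling in the spin-glass phase. The Mézard–Parisi picture [17], in which a few states carry almost all the weight, suggests that it holds with slowly growing $\ell$. In that phase we also do not show that the distribution of effective fields converges, which is why Theorem 1 uses the finite-$N$ curve (4). The threshold for recovering every bond without exception is a separate question.

---

## Supplemental Material

### 1. Notation and information inequalities

"With high probability" (whp) means with probability tending to one. A *typical site* is a uniform site. A *typical bond* is a uniform pair conditioned to be a bond. A property holds whp at a typical site or bond exactly when the expected number of exceptions is $o(N)$. Degrees are uniformly integrable, so such properties pass from a typical site to the ends of a typical bond. They also pass from a typical bond to all bonds at a typical site.

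Put $w_i=\sum_j|J^\star_{ij}|$ and $c_i=\frac12e^{-2(w_i+|\theta_i|)}$. If $i\notin U\cup V$, either value of $s_i$ has probability at least $c_i$ given any other spins. The degree, $w_i$ and $1/c_i$ are tight at a typical site, at its neighbours, and at the ends of a typical bond. These sites lie outside $U\cup V$ whp. For equilibrium sampling we set $U=\emptyset$.

We write $D$ for relative entropy, TV for total variation distance, and $\omega$ for a function with $\omega(x)\to0$ as $x\to0$. Besides Pinsker's inequality, we use the following standard facts.

- **(F1)** If $X$ takes at most four values, $I(X;Y|Z)$ is uniformly continuous in the TV distance of the joint law, whatever the ranges of $Y$ and $Z$ [18].
- **(F2)** Reweighting two laws by the same positive function $f$ multiplies their TV distance by at most $2\max f/\min f$.
- **(F3)** For a Markov chain $X-Y-Z$, if the laws of $Z$ given the different values of $Y$ are within TV distance $t$, then $I(X;Z)\le t\,I(X;Y)$ [19].
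- **(F4)** For laws $P,P'$ and an event $A$, $P'(A)\ln(1/P(A))\le D(P'\|P)+\ln2$.
- **(F5)** The empirical law $\hat P$ of $M$ independent draws from a law $P$ on $n$ points satisfies $\Pr\{D(\hat P\|P)\ge t\}\le(M+1)^ne^{-Mt}$ [20].

We apply (F5) with $n\le4\cdot2^\ell$, so its prefactor is $N^{o(1)}$.

For distinct sites $a,b,j$, these facts give

$$I_{aj}\le\tanh(w_b)\min(I_{ab},I_{bj})+\omega\big(I(s_a;s_j|s_b,s_V)\big). \tag{10}$$

This is immediate if $b\in U\cup V$. Otherwise, compare the true law with $\pi(s_V,s_a,s_b)\,\pi(s_j|s_b,s_V)$. The relative entropy is $I(s_a;s_j|s_b,s_V)$, and $I_{ab}$ and $I_{bj}$ are the same under both laws. The odds of $s_b$ given other spins vary by a factor of at most $e^{4w_b}$. Hence, given $s_V$, the two laws of any other spin conditional on $s_b=\pm1$ are within TV distance $\tanh w_b$. Apply (F3) in both directions along the chain, and then (F1).

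### 2. Correlations between random sites

For sets of sites $A$ and $W$, define

$$Q_a(W)=\big\langle\langle s_a|s_W\rangle^2\big\rangle,\qquad\Delta_a(A|W)=Q_a(W\cup A)-Q_a(W).$$

The quantity $\Delta_a(A|W)$ is the mean squared change in the conditional magnetisation of $a$ when $s_A$ is revealed. Thus $Q_a$ is increasing in $W$, and

$$\tfrac12\Delta_a(A|W)\le I(s_a;s_A|s_W)\le\omega\big(\Delta_a(A|W)\big). \tag{11}$$

**Lemma 1.** *Assume* (C). *Fix $\eta>0$ and $m\ge2$, and let $a,b_1,\dots,b_m$ be independent uniform sites.*

*(a) Whp at most $N^{o(1)}$ sites $j$ have $\Delta_a(j|V)>\eta$.*

*(b) Whp, for every site $j$, at most one index $t$ has $\Delta_{b_t}\big(\{j\}\cup\{b_u:u\ne t\}\,\big|\,V\big)>\eta$.*

*(c) Let $A$ be a random set of sites with $\mathbb E|A|=o(K)$, chosen before $a$ is drawn. It may depend on the system and on $V$. Then $\mathbb E\,I(s_a;s_A|s_V)\to0$.*

*Proof.* The sequence $q(n)=\mathbb E\,Q_a(W_n)$ is increasing and lies in $[0,1]$. Choose $K_1\in[K/2,K)$ with $q(K_1+1)-q(K_1)\le3/K$. For $W=W_{K_1}$,

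$$\mathbb E\sum_j\Delta_a(j|W)=N\,[q(K_1+1)-q(K_1)]\le3N/K.$$

Set $L=(N/K)\ln N=N^{o(1)}$. Call $a$ *light* for $W$ if

$$Q_a(W)-Q_a(V)\le\eta/2\qquad\text{and}\qquad\sum_j\Delta_a(j|W)\le L .$$

By (C), (11) and Markov's inequality, a typical site is light whp. Call $j$ a *$W$-partner* of $a$ if $\Delta_a(j|W)>\eta/2$. A light site has at most $2L/\eta$ partners. By monotonicity, for light $a$ and any $A\subset W$,

$$\Delta_a(\{j\}\cup A\,|\,V)>\eta\quad\Longrightarrow\quad j\text{ is a }W\text{-partner of }a. \tag{12}$$

Taking $A=\emptyset$ proves (a).

Next we show that no site is a partner of many light sites. Let $\chi$ be the covariance matrix of the spins given $s_W$. Since $s_j$ is binary, $\Delta_a(j|W)=\langle\chi_{aj}^2/\chi_{jj}\rangle\ge\langle\chi_{aj}^2\rangle$, with $0/0=0$. Let $S$ be the set of light sites having $j$ as a partner. Positivity of the Schur complement gives

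$$\sum_{a\in S}\chi_{aj}^2/\chi_{jj}\le\|\chi_{SS}\|_{\rm op}\le\|\chi_{SS}\|_F .$$

Averaging yields $|S|\eta/2\le(|S|L)^{1/2}$, so

$$|S|\le4L/\eta^2. \tag{13}$$

For (b), a union bound reduces the claim to excluding a violation at both $t=1$ and $t=2$. Put $R=\{b_3,\dots,b_m\}$ and $n=K_1-\ell-(m-2)$. Draw independent uniform sites $a_1,\dots,a_n,a'_1,\dots,a'_n$, and let

$$W=V\cup R\cup\{a'_1,\dots,a'_n\},\qquad W'=V\cup R\cup\{a_1,\dots,a_n\}.$$

Both sets have the law of $W_{K_1}$, jointly with $V$. Each $a_u$ is therefore light for $W$ whp, and each $a'_{u'}$ is light for $W'$ whp.

Each of the $n^2$ pairs $(a_u,a'_{u'})$ can serve as $(b_1,b_2)$. Suppose that both members are light and that the pair produces a violation with some $j$. By (12), $j$ is a $W$-partner of $a_u$ and a $W'$-partner of $a'_{u'}$. Whp no site occurs more than $\ln N$ times among the $a'_{u'}$. By (13), the number of such index pairs is then at most

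$$n\cdot\frac{2L}\eta\cdot\frac{4L}{\eta^2}\cdot\ln N=o(n^2).$$

The probability of a violation is the expected fraction of violating index pairs, so it tends to zero.

For (c), put $g(n)=\mathbb E\,H(s_a|s_{W_n})$, which is decreasing. Draw $v_{\ell+1},\dots,v_K$ after $A$. The chain rule and subadditivity give

$$(K-\ell)\,g(K)\le\mathbb E\,H(s_{W_K}|s_V)\le\mathbb E|A|\ln2+(K-\ell)\,\mathbb E\,H(s_a|s_A,s_V).$$

Hence $\mathbb E\,I(s_a;s_A|s_V)\le g(\ell)-g(K)+o(1)$, which tends to zero by (C). ∎

### 3. The cavity step

**Lemma 2.** *Assume* (C). *The following limits hold in probability.*

*(a) At a typical site $a$, either $a$ is isolated or*

$$\max_{j\ne a}\ \min_{b\text{ neighbour of }a}I(s_a;s_j|s_b,s_V)\to0 .$$

*(b) At a typical bond $ab$,*

$$\max_{j\ne a,b}\ \min\{I(s_a;s_j|s_b,s_V),\,I(s_b;s_j|s_a,s_V)\}\to0 .$$

*(c) At a typical bond $ab$, let $\pi'$ be the distribution with this bond deleted and the same clamped values. The law of $(s_V,s_a,s_b)$ is at vanishing TV distance from the law proportional to*

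$$\pi'(s_V)\,\pi'(s_a|s_V)\,\pi'(s_b|s_V)\,e^{J^\star_{ab}s_as_b}.$$

*(d) Mark each bond independently with probability $K/(N\ln N)$. At a typical bond $ab$, let $A$ be the set of end points of the other marked bonds. Then $I(s_a,s_b;s_A|s_V)\to0$.*

*Proof.* We first check that Lemma 1 applies after bonds are deleted. Condition on $a$ having degree $m$ and on the $m$ couplings at $a$, and delete these bonds. The remaining couplings have the original law conditioned on $a$ being isolated, an event whose probability tends to $e^{-d}$. The former neighbours are uniform distinct sites, independent of these couplings. The reference configuration was drawn before the deletion, but its density relative to the new Boltzmann distribution is at most $e^{2w_a}$.

Since $m$ and $w_a$ are tight, an event of vanishing probability in Lemma 1 still has vanishing probability for the cavity distribution $\pi'$, with the former neighbours as $b_1,\dots,b_m$. The same argument applies when a typical bond is deleted, with its ends as $b_1,b_2$.

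(a) The claim is trivial if $m=1$ or if $j$ is a neighbour. Otherwise, fix $\eta$ and apply Lemma 1(b). For any $j$, relabel the neighbours so that the bound $\Delta\le\eta$ holds for $t=2,\dots,m$. Revealing these spins one at a time shows that the law of $(s_V,s_j,s_{b_1},\dots,s_{b_m},s_a)$ under $\pi'$ is within TV distance $m\sqrt\eta$ of

$$\pi'(s_V)\,\pi'(s_j,s_{b_1}|s_V)\,\pi'(s_a|s_V)\prod_{t\ge2}\pi'(s_{b_t}|s_V).$$

Restoring the bonds reweights both laws by $\exp\{s_a\sum_tJ^\star_{ab_t}s_{b_t}\}$. Under the reweighted product law, $s_a$ and $s_j$ are independent given $(s_{b_1},s_V)$. Now use (F2) and (F1), and let $\eta\to0$. The bounds are uniform in $j$.

(b) Apply Lemma 1(b) with $m=2$. For each $j$, one end, say $a$, is nearly independent of $(s_b,s_j)$ given $s_V$ under $\pi'$. Reweighting an exactly independent law by $e^{J^\star_{ab}s_as_b}$ makes $s_a$ and $s_j$ independent given $(s_b,s_V)$. Conclude as in (a).

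(c) The same application shows that $s_a$ and $s_b$ are nearly independent given $s_V$ under $\pi'$. Apply (F2).

(d) We have $\mathbb E|A|=o(K)$. Under $\pi'$,

$$I(s_a,s_b;s_A|s_V)\le I(s_a;s_A|s_V)+I(s_b;s_A,s_a|s_V),$$

and both terms vanish by Lemma 1(c). Conditional independence of $(s_a,s_b)$ and $s_A$ is preserved under reweighting by $e^{J^\star_{ab}s_as_b}$. Pinsker's inequality, (F2) and (F1) finish the proof. ∎

Part (c) and (F1) give (5).

### 4. The error of the estimator

We prove Theorem 1(ii). Fix $B$.

*Weakly dependent pairs fail step 1.* Let $a\notin U\cup V$ have $c_a\ge c>0$, and suppose $I_{aj}\le\eta$, with $\eta$ small. Let $P$ be the law of $(s_V,s_a,s_j)$, let $\hat P$ be its empirical version, and put

$$P^0=\pi(s_V)\,\pi(s_a|s_V)\,\pi(s_j|s_V).$$

Then $P/P^0\le1/c$, and

$$\hat I_{aj}\le D(\hat P\|P^0)=D(\hat P\|P)+\sum\hat P\ln(P/P^0). \tag{14}$$

By Pinsker's inequality, the set on which $P/P^0>1+\eta^{1/4}$ has $P$-probability at most $2\eta^{1/4}$. If $D(\hat P\|P)\le\ln2$, then (F4) bounds the last sum in (14) by

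$$\xi=\eta^{1/4}+\frac{2\ln2\,\ln(1/c)}{\ln(1/(2\eta^{1/4}))}.$$

If $D(\hat P\|P)>\ln2$, then $\hat I_{aj}\le\ln2<D(\hat P\|P)$. In both cases $\hat I_{aj}\le D(\hat P\|P)+\xi$.

Choose $\eta$ so that $\alpha\xi<1/(2B)$. By (F5), the pair passes step 1 with probability at most $N^{-1-1/(2B)+o(1)}$. Whp, therefore, every $j$ for which $aj$ passes belongs to

$$\mathcal L_a=\{j\ne a:I_{aj}>\eta\}.$$

*The remaining scores are accurate.* At a typical site, $|\mathcal L_a|\le N^{o(1)}$ whp, by Lemma 1(a) and (11). This list does not depend on the samples. Consider the $N^{o(1)}$ pairs formed from $a$, its neighbours and $\mathcal L_a$. By (F5), any fixed TV deviation of one of their empirical laws has polynomially small probability. A union bound and (F1) give $\hat I=I+o(1)$ simultaneously on these pairs.

*Step 2 removes the non-bonds.* Suppose that $aj$ passes step 1 and is not a bond. Then $I_{aj}>\eta$, so $a$ is not isolated. Lemma 2(a) and (10) provide a neighbour $b$ with

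$$I_{aj}\le\tanh(w_b)\min(I_{ab},I_{bj})+o(1).$$

Since $w_b$ is tight and the three scores are accurate, whp every such pair is discarded.

*Step 2 keeps the informative bonds.* A bond $ab$ with $\alpha I_{ab}\ge1+2/B$ passes step 1 whp. If a site $j$ caused its removal, then $aj$ would also pass step 1. Thus $j\in\mathcal L_a$, and all three scores would be accurate. But Lemma 2(b) and (10) give

$$\min(I_{aj},I_{bj})\le\tanh(\max(w_a,w_b))\,I_{ab}+o(1),$$

which rules this out.

*The couplings are accurate.* For a law $P$ of $(s_V,s_a,s_b)$, put

$$\Phi_\pm(P)=\sum_\gamma\frac{P(\gamma,+,\pm)\,P(\gamma,-,\mp)}{P(\gamma)} .$$

These functions have partial derivatives bounded by one, so they are Lipschitz in TV. At a typical bond, whp both are at least $(c_ac_b)^2$ for the true law. For the law in Lemma 2(c), $\Phi_+=e^{4J^\star_{ab}}\Phi_-$. Hence (3), before clipping, equals $J^\star_{ab}+o(1)$.

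*Summing the errors.* The probability that $c_a<c$ can be made arbitrarily small. So, outside a set of sites of expected size $o(N)$, the pairs surviving step 2 are all bonds, and they include every bond with $\alpha I_{ab}\ge1+2/B$. After step 3, the expected number of false pairs is $B\cdot o(N)$, and each contributes at most $B^p$.

At a typical bond, the loss is whp at most $|J^\star_{ab}|^p+o(1)$. It is $o(1)$ if $\alpha I_{ab}\ge1+2/B$, $|J^\star_{ab}|<B$ and both degrees are at most $B$. It never exceeds $(|J^\star_{ab}|+B)^p$, so the exceptional events contribute $o(1)$.

Take $B$ so large that $\alpha/(\alpha-\delta)\ge1+2/B$, and that bonds with $|J^\star_{ab}|\ge B$ or an end of degree above $B$ contribute at most $\delta$. This proves Theorem 1(ii). ∎

*The variant (9).* In zero field, with equilibrium sampling and $\ell=0$, the law $P^0$ is uniform. Fixing $h=h'=0$ replaces the score by the relative entropy of the empirical law of $s_is_j$ with respect to a fair coin. It replaces (3) by the artanh of the empirical correlation. The new score still satisfies (14), and its population value is $I_{ij}$ by spin-flip symmetry. The new coupling estimate is consistent by Lemma 2(c). The proof therefore applies unchanged.

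### 5. The lower bound for all estimators

Fix $\zeta>0$, and call a bond $e=ab$ *weak* if $\alpha I_e\le1-\zeta$. Write $s_e=(s_a,s_b)$.

**Lemma 3.** *Assume* (C). *Let $\hat E$ be a list of at most $N\ln N$ pairs, computed from the samples, the fields, $U$, $\sigma$, $V$ and independent randomness. The expected number of weak bonds in $\hat E$ is $o(N)$.*

*Proof.* Suppose not. Then for some $c>0$, along a subsequence, the list contains at least $cN$ weak bonds with probability at least $c$.

Put $n=K/\ln N$, and mark each bond independently with probability $n/N$. Let $F_0$ be the set of marked bonds. With probability at least $c-o(1)$, the list contains a set $F\subset F_0$ of exactly $r=\lceil cn/2\rceil$ weak bonds. Note that $r=N^{1-o(1)}$.

*A likelihood bound for all subsets of $F_0$.* For $F\subset F_0$ and $e=ab\in F_0$, define

$$X_F=\sum_\mu\ln\frac{\pi\big((s_e^\mu)_{e\in F}\,\big|\,s_V^\mu\big)}{\prod_{e\in F}\pi(s_e^\mu|s_V^\mu)},\qquad Y_e=\sum_\mu\ln\frac{\pi(s_e^\mu|s_V^\mu)}{\pi(s_a^\mu|s_V^\mu)\,\pi(s_b^\mu|s_V^\mu)} .$$

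By the chain rule and Lemma 2(d),

$$\mathbb E X_{F_0}\le M\,\mathbb E\sum_{e\in F_0}I\big(s_e;(s_{e'})_{e'\in F_0\setminus e}\,\big|\,s_V\big)=o(nM).$$

Given the system and the marks, $e^{X_F-X_{F_0}}$ is a likelihood ratio and has mean at most one. Taking $F=\emptyset$ shows that the negative part of $X_{F_0}$ has mean at most one. Thus $X_{F_0}\le o(nM)$ whp. Markov's inequality and a union bound over the $2^{|F_0|}$ subsets then give, whp,

$$\max_{F\subset F_0}X_F\le X_{F_0}+|F_0|+\ln N\le o(nM).$$

Given the system, $Y_e$ has mean $MI_e$. Its variance is $O(M)$ uniformly, because $x\ln^2x$ is bounded on $[0,1]$. So $\sum_{e\in F_0}|Y_e-MI_e|=o(nM)$ whp.

Let $A$ be the set of end points of $F$. Combining these bounds, whp every set $F$ of $r$ marked weak bonds satisfies

$$\prod_\mu\pi(s_A^\mu|s_V^\mu)\le N^{(1-\zeta/2)r}\prod_\mu\prod_{i\in A\setminus V}\pi(s_i^\mu|s_V^\mu). \tag{15}$$

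Repeated end points cause no difficulty, since dropping a repeated factor increases the right side. With probability at least $c-o(1)$, then, $\hat E$ contains a set of $r$ bonds obeying (15). We show that this event has vanishing probability.

*Removing the bonds from the likelihood.* Condition on the fields, $U$, $V$ and the estimator's own randomness. Fix a set $F$ of $r$ pairs with end points $A$, and suppose that they are all bonds. Let $J'$ be $J^\star$ with these bonds deleted. Given $s_A$, the law of the other spins does not involve the couplings on $F$.

On the event (15), the probability of $(\sigma,s^1,\dots,s^M)$ is therefore at most $N^{(1-\zeta/2)r}\,\Gamma_{J',A}$, where

$$\Gamma_{J',A}=P_B^{J'}(\sigma|\sigma_A)\;\prod_\mu\pi^{J'}(s^\mu|s^\mu_{A\cup V})\;\Big[\sup_f\prod_\mu f(s_V^\mu)\Big]\prod_{i\in A\setminus V}\Big[\sup_f\prod_\mu f(s_i^\mu|s_V^\mu)\Big].$$

The suprema run over all laws and all conditional laws, respectively. We set $\Gamma_{J',A}=0$ on samples that violate the clamping. The function $\Gamma_{J',A}$ depends on $F$ only through $A$.

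Each supremum is attained at the empirical law, so its sum over the data is at most the number of possible empirical laws. The total mass of $\Gamma_{J',A}$ is consequently at most

$$4^r(M+1)^{2^\ell(2r+1)}=N^{o(r)} .$$

There are at most $(eN/2r)^{2r}=N^{o(r)}$ sets $A$ of size at most $2r$. Thus $\Gamma_{J'}=\sum_A\Gamma_{J',A}$ also has total mass at most $N^{o(r)}$.

*Counting.* The pairs of $F$ are all bonds with probability $(d/N)^r$. Conditional on this, the law of $J'$ has density at most $(1-d/N)^{-r}=O(1)$ relative to the law of $J^\star$. Summing over $F$, the probability in question is at most

$$O(1)\Big(\frac dN\Big)^rN^{(1-\zeta/2)r}\;\mathbb E\sum_{\sigma,s^1,\dots,s^M}\Gamma_{J^\star}\binom{|\hat E|}{r}.$$

The binomial coefficient is at most $(eN\ln N/r)^r=N^{o(r)}$. The whole expression is therefore at most $N^{-\zeta r/2+o(r)}$, which tends to zero. This is the required contradiction. ∎

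*Proof of Theorem 1(i).* Take $\zeta=\delta/(\alpha+\delta)$, so that all bonds counted in $\mathcal E_p(\alpha+\delta)$ are weak. We may assume that $\epsilon_p(\hat J)$ is bounded.

Let $p>0$, and fix $t>0$. The list of pairs with $|\hat J_{ij}|>t$ has expected size $O(N)$, so whp it has at most $N\ln N$ elements. By Lemma 3, it contains $o(N)$ weak bonds in expectation. Every other weak bond contributes at least $(|J^\star_{ij}|-t)_+^p$ to the loss. Use the moment bounds on $\nu$, and let $t\to0$ after $N\to\infty$.

For $p=0$, apply the same argument to the support of $\hat J$. ∎

### 6. Verifying the clustering condition

We prove Theorem 2, with $\ell=0$ and $K=\lfloor N/\ln^2N\rfloor$.

*(a) Pure states.* This is the usual pinning argument [11]. Let $g_B(n)$ be the expected entropy under $P_B$ of a uniform spin given $n$ independent uniform spins. With $K_0=\lfloor N/\ln N\rfloor$,

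$$\mathbb E\,I(s_a;s_{W_K})=\frac1{K_0}\sum_{n=0}^{K_0-1}[g_B(n)-g_B(n+K)]\le\frac{K\ln2}{K_0}\to0 .$$

*(b) The paramagnet.* We first show that non-zero overlaps are exponentially unlikely; compare [21]. Put $\kappa=d\int\tanh^2J\,d\nu\le1$ and

$$Z=2^{-N}\sum_s\prod_{i<j}(1+s_is_j\tanh J^\star_{ij}).$$

Symmetry of $\nu$ gives $\mathbb EZ=1$. For two configurations $s,s'$ with overlap $R=s\cdot s'/N$, the expected product of their weights is

$$\prod_{i<j}\Big(1+\frac\kappa N\,s_is_js_i's_j'\Big)\le e^{NR^2/2}.$$

The fraction of pairs with overlap $R$ is at most $e^{-N(R^2/2+R^4/12)}$. Summing over $R$ gives

$$\mathbb EZ^2=O(N^{3/4}),\qquad\mathbb E\big[Z^2\,P_B^{\otimes2}(|R|>\eta)\big]\le(N+1)e^{-N\eta^4/12}.$$

The Paley–Zygmund inequality gives $\Pr(Z\ge1/2)\ge cN^{-3/4}$. The Efron–Stein inequality gives $\operatorname{Var}\ln Z=O(N)$, since deleting a bond changes $\ln Z$ by at most $2|J^\star_{ij}|$. Together they imply $\mathbb E\ln Z\ge-O(N^{7/8})$, and hence $\ln Z\ge-o(N)$ whp. It follows that $P_B^{\otimes2}(|R|>\eta)\le e^{-N\eta^4/24}$ whp.

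Now draw $s_{W_K}$ from $P_B$, and complete it to two conditionally independent configurations. Their joint law has relative entropy $H(s_{W_K})\le K\ln2=o(N)$ with respect to $P_B^{\otimes2}$. By (F4), their overlap tends to zero in probability. Its expectation is $\mathbb E\,Q_a(W_K)$, so (11) gives (C).

The cavity magnetisations vanish by symmetry, and $\mathcal I(J,0,0)=J\tanh J-\ln\cosh J$. Theorem 1 and (5) now give (6) and (7).

*(c) The ferromagnet.* Let $m^+_R$ and $m^0_R$ be the magnetisations of a typical site $a$ in its ball of radius $R$, with plus and free boundary conditions. For fixed $R$, this ball converges in law to a Poisson Galton–Watson tree of depth $R$, and whp it avoids $W_K$. Monotonicity in the boundary condition and Griffiths' inequality give

$$\langle s_a|s_{W_K}\rangle\le m_R^+,\qquad m^0_R\le\langle s_a\rangle\le m_R^+ .$$

Consequently,

$$\big\langle\,|\langle s_a|s_{W_K}\rangle-\langle s_a\rangle|\,\big\rangle\le2(m_R^+-m_R^0).$$

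Dembo and Montanari [22] prove that on this tree, for $\theta>0$, the magnetisations $m_R^+$ and $m^0_R$ have the same limit $\tanh h$ as $R\to\infty$. The law of $h$ is the unique non-negative solution of the recursion below (8). This proves (C). The two cavity neighbourhoods of a typical bond converge to independent trees, so Theorem 1 and (5) give (8). ∎

### 7. Objective functions that are bounded below

We prove Proposition 3. If the minimum over the couplings on a given support is not attained, supports are compared by their infima.

Whp a positive fraction of the sites are isolated, and their spins are independent fair coins. Choose $c=c(\alpha)>0$ so small that two such sites have empirical correlation at least $c$ with probability at least $N^{-1/2}$. Whp a given isolated site then has a companion with this correlation.

Since $\rho'(0)<0$, a small fixed coupling to that companion lowers $\sum_\mu\rho(k_i^\mu)$ by at least $\lambda_0M$, for some $\lambda_0=\lambda_0(\rho,\alpha)>0$. If $\lambda<\lambda_0$, almost every isolated row therefore selects a non-empty support, which is wrong.

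If $\lambda\ge\lambda_0$, comparison with the empty support shows that no row selects more than $(\rho(0)-\inf\rho)/\lambda_0$ entries. A positive fraction of the sites have a larger degree, and their rows are wrong. ∎
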